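# Ties of Sum of Squares Error and Normalized Cut in the Lattice of Clusterings

Claude

*Autonomous unpublished manuscript*

## Abstract

A strictly monotone functional separates comparable clusterings. We ask how many clusterings it can fail to separate. For large $n$ we prove that, among $n$ distinct points, the number of clusterings with a common Sum of Squares Error is at most the largest Stirling number $\max_K S(n,K)$, with equality only for the regular simplex. Monotonicity cannot give this bound, because the lattice has polynomially larger antichains. We also find the exponent of the largest tie in every dimension. In fixed dimension $d$, the largest possible tie is a fraction $n^{-(e+1/2+2/d)+o(1)}$ of the lattice, where $e=2.718\ldots$ The Stirling bound holds exactly for the Ratio Cut and asymptotically for the Normalized Cut.

## 1. Introduction

Rebagliati (2013) studied the Sum of Squares Error and the Normalized Cut on the whole lattice of clusterings. He showed that refinement strictly decreases the first on full dimensional data, and strictly increases the second on connected graphs. In those cases a *tie*, meaning a set of clusterings with a common value, is an antichain. How large can a tie be?

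For the vertices of a regular simplex, the Sum of Squares Error depends only on the number of clusters. This gives a tie of size $S_n=\max_K S(n,K)$, where $S(n,K)$ counts the clusterings with $K$ clusters. Rota asked whether every antichain has at most $S_n$ elements, and Canfield (1978) showed that the answer is no. Moreover, ties of low dimensional data need not be antichains at all.

We prove that Rota's bound nevertheless holds for the ties of any $n$ distinct points, when $n$ is large, and that only the simplex attains it (theorem 8). We then determine the exponent of the largest tie for every dimension $d$, fixed or growing with $n$ (theorem 9). In the plane, for example, the largest tie is a fraction $n^{-e-3/2+o(1)}$ of the lattice. Euler's number appears because the functional divides by cluster sizes. In a typical clustering these reach $e\ln n$, and their least common multiple is $n^{e+o(1)}$.

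### 1.1. Related Literature

Bounding ties by antichains goes back to the treatment of subset sums by Erdős (1945). In the lattice of clusterings, the largest antichain has size $\Theta(n^{a}(\ln n)^{-a-1/4}S_n)$ with $a=(2-e\ln2)/4\approx0.029$ (Canfield & Harper, 1995; Canfield, 1998). Together with strict monotonicity, this is the best earlier bound on ties that we know. We know of no earlier bound that uses the dimension.

Recent work bounds ties of linear statistics of permutations (Do et al., 2025; Berger et al., 2026; Hunter et al., 2026). Our statistic is quadratic, and the number and sizes of the clusters vary. The scale $e\ln n$ of cluster sizes appears in Odlyzko & Richmond (1985), and their Poisson representation in Pittel (1997). We use the Fourier method of Halász (1977) and the dual set argument of Nguyen & Vu (2011). Lemma 10 is related to the bound of Kupavskii & Weltge (2022) for binary scalar products.

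Section 2 collects facts on random clusterings. Section 3 treats the Sum of Squares Error, and section 4 the two graph functionals.

## 2. Definitions and Preliminaries on Random Clusterings

A clustering is a partition of $\{1,\dots,n\}$. Let $B_n$ be the number of clusterings and $p_n=S_n/B_n$. Unless stated otherwise, $\mathcal C$ is a uniformly random clustering and $K$ is its number of clusters. Thus $\Pr(K=k)\le p_n$ for every $k$.

Throughout, $n$ is large and $\ell=\ln n$. We write $f\lesssim g$ for $f\le\ell^{O(1)}g$. A quantity is *negligible* if it is $O(n^{-c})$ for every $c$. Constants may depend on parameters declared fixed, but never on the data.

Define $r$ by $re^r=n$, and put $h=\lfloor r\rfloor$ and $\lambda_j=r^j/j!$. Note that $r\sim\ell$ and $h+1\le\ell$. The *profile* $\nu$ of a clustering lists the number $\nu_j$ of clusters of each size $j$. On profiles with $\sum j\nu_j=n$, direct counting gives

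$$\Pr(\nu)\ \propto\ \prod_j\lambda_j^{\nu_j}/\nu_j!. \tag{1}$$

Call $\nu$ *typical* if $|\nu_j-\lambda_j|\le\ell\sqrt{\lambda_j}+\ell^2$ for $j\le\ell^2$, and $\nu_j=0$ for $j>\ell^2$.

**Lemma 1.**

i) *We have $\lambda_h\gtrsim n$, and for all $j$ we have $\lambda_j\le n$ and $\mathbb E\nu_j\lesssim\lambda_j$.*

ii) *The profile is typical except with negligible probability.*

iii) *There is a set $I$ of consecutive integers, with $|I|\lesssim\sqrt n$, that contains $K$ for every typical profile. Hence $p_n\gtrsim n^{-1/2}$.*

*Proof of Lemma 1.* We have $\lambda_j\le e^r\le n$, and Stirling's formula gives $\lambda_h\gtrsim n$. Let $\xi_j$ be independent Poisson variables with means $\lambda_j$, and let $\Xi=\sum j\xi_j$. By (1), $\nu$ is distributed as $\xi$ conditioned on $\Xi=n$. The asymptotic formula of Moser & Wyman (1955) for $B_n$ is equivalent to

$$\Pr(\Xi=n)=e^{1-e^r}r^nB_n/n!\sim(2\pi n(r+1))^{-1/2}.$$

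For every $k$ we have $\Pr(\Xi=k)\le\max_i\Pr(\xi_h=i)\le\lambda_h^{-1/2}$. So $\mathbb E\nu_j=\lambda_j\Pr(\Xi=n-j)/\Pr(\Xi=n)\lesssim\lambda_j$.

The Poisson bound $\Pr(|\xi_j-\lambda_j|>t)\le2e^{-t^2/(2\lambda_j+2t)}$ is at most $2e^{-\ell^2/4}$ for $t=\ell\sqrt{\lambda_j}+\ell^2$. Also $\sum_{j>\ell^2}\lambda_j$ is negligible. Dividing by $\Pr(\Xi=n)$ proves ii). Summing the permitted deviations proves iii). □

Let $\varphi(t)=t(1-\ln t)$, with $\varphi(0)=0$. For $\gamma\le1$ let $[a_\gamma,b_\gamma]=\{t\ge0:\varphi(t)\ge\gamma\}$, and define

$$\Lambda(\gamma)=\text{the Lebesgue measure of }\ \bigcup_{m\ge1}[a_\gamma/m,\ b_\gamma/m].$$

This function is continuous, since the endpoints are continuous and the intervals with $m>m_0$ lie in $[0,b_\gamma/m_0]$. We have $\Lambda(0)=e$ and $\Lambda(1)=0$. Also $\Lambda(0.6)\ge1$, because $\varphi(1),\varphi(2)>0.6$.

**Lemma 2.** *Fix $\gamma<1$. Let $J_\gamma=\{j\ge1:\lambda_j\ge n^\gamma\}$, and let $L_\gamma$ be its least common multiple. Then $\max J_\gamma=O(\ell)$ and $L_\gamma=n^{\Lambda(\gamma)+o(1)}$.*

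*Proof of Lemma 2.* The sequence $\lambda_j$ is unimodal, and $\ln\lambda_j=r\varphi(j/r)+O(\ln 2j)$. So $J_\gamma$ is an interval with endpoints $(a_\gamma+o(1))\ell$ and $(b_\gamma+o(1))\ell$. Fix $\varepsilon>0$. Primes below $\varepsilon\ell$, with their multiplicities, contribute $O(\varepsilon\ell)$ to $\ln L_\gamma$. A larger prime divides $L_\gamma$ at most once, and does so exactly when it has a multiple in $J_\gamma$. By the prime number theorem, $\ln L_\gamma=(\Lambda(\gamma)+O(\varepsilon)+o(1))\ell$. □

A *layout* is a partition of $n$ positions. An *arrangement* $\sigma$ places the $n$ objects bijectively in the positions. Any layout with profile $\nu$, filled by a uniform arrangement, gives a uniform clustering with profile $\nu$.

We will lay out all typical profiles so that they share most of their clusters. Fix $\beta_j=\max(0,\lceil\lambda_j-\ell\sqrt{\lambda_j}-\ell^2\rceil)$ *base* clusters of positions of each size $j$. For each typical $\nu$, complete these to a layout by $\nu_j-\beta_j$ *spare* clusters of size $j$. We generate $\mathcal C$ by drawing $\nu$ and $\sigma$ independently. Since $0\le\nu_j-\beta_j\le2\ell\sqrt{\lambda_j}+2\ell^2$, typical profiles satisfy

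$$\sum_j j(\nu_j-\beta_j)\lesssim\sqrt n,\qquad \frac{\nu_j-\beta_j}{\nu_j}\lesssim\lambda_j^{-1/2}\quad(\nu_j>0). \tag{2}$$

The second bound is trivial for $\lambda_j\le\ell^4$, and otherwise follows from $\nu_j\ge\lambda_j/2$.

**Theorem 3** (Talagrand, 1995, Theorem 5.1)**.** *For a nonempty set $\mathcal A$ of arrangements let*

$$\operatorname{dist}(\sigma,\mathcal A)=\sup_{\alpha\ge0,\ \|\alpha\|_2\le1}\ \min_{\sigma'\in\mathcal A}\sum_{i:\sigma_i\ne\sigma'_i}\alpha_i.$$

*For uniform $\sigma$ we have $\mathbb E\exp(\operatorname{dist}(\sigma,\mathcal A)^2/16)\le1/\Pr(\mathcal A)$.*

**Lemma 4.** *Let $F=\sum f_i(\sigma)$, where the functions $f_i\in[0,1]$ depend on disjoint sets of at most $s$ positions. Then $\Pr(F\le\mathbb EF/4)\le\exp(-\mathbb EF/(32s))$.*

*Proof of Lemma 4.* Put $a=\mathbb EF/4$ and $\mathcal A=\{F\le a\}$, which we may assume nonempty. If $F(\sigma)>a$, weight the positions of $f_i$ by $f_i(\sigma)$. The squared weights sum to at most $sF$, and reaching $\mathcal A$ requires changing positions of total weight at least $F-a$. Hence $\operatorname{dist}^2\ge(F-a)^2/(sF)\ge(F-2a)/s$. The final bound also holds when $F\le a$. Apply theorem 3 and Jensen's inequality. □

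## 3. Sum of Squares Error

Let $x_1,\dots,x_n$ be distinct points and $D(u,v)=\|x_u-x_v\|^2>0$. The sum of squared distances to the centroids is

$$\mathrm{SSE}(\mathcal C)=\sum_{C\in\mathcal C}\mathrm{SSE}(C),\qquad \mathrm{SSE}(C)=\frac1{|C|}\sum_{\{u,v\}\subseteq C}D(u,v).$$

If $s$ points with average squared distance $\bar D$ are arranged uniformly in a layout with $k$ clusters, then

$$\mathbb E\,\mathrm{SSE}=(s-k)\bar D/2. \tag{3}$$

Let $t_0$ be a most frequent value of $\mathrm{SSE}(\mathcal C)$ and let $\rho=\Pr(\mathrm{SSE}(\mathcal C)=t_0)$. The largest tie has size $\rho B_n$. Let $\theta>0$ be a median of $D$ over all pairs. Let $\delta$ be the random variable $D(u,w)-D(v,w)$, for a uniform triple of distinct indices.

We use two local operations, each with two states.

* A *$j$-exchange* consists of $u$, $v$ and sets $P$, $Q$ of sizes $j-1$ and $j$, all disjoint. Its two clusters are either $P\cup\{u\},\,Q\cup\{v\}$ or $P\cup\{v\},\,Q\cup\{u\}$.
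* A *grid* is an $h\times(h+1)$ array. Its clusters are either the $h$ rows or the $h+1$ columns.

The *increment* of an operation is the SSE of its first state minus that of its second.

**Lemma 5.** *Let $Y$ be the increment of a $j$-exchange and let $w$ be a further point. For $p\in P\cup Q$, let $Y^p$ be the increment when $w$ replaces $p$. Then*

$$\frac{D(u,w)-D(v,w)}{j(j+1)}=(2j-2)Y-\sum_{p\in P\cup Q}Y^p.$$

*Proof of Lemma 5.* Put $g(p)=D(u,p)-D(v,p)$. Then $Y=\frac1j\sum_Pg(p)-\frac1{j+1}\sum_Qg(p)$. Hence $\sum_p(Y^p-Y)=\big(\frac{j-1}j-\frac j{j+1}\big)g(w)-Y$, and the sum has $2j-1$ terms. □

Let $\Gamma\subset\mathbb R$ be the rational span of the numbers $D(u,v)$. The next lemma turns a large tie into a small set $W\subset\Gamma$ that must contain long arithmetic progressions.

**Lemma 6.** *Fix $0<\gamma<1$, write $J=J_\gamma$ and $L=L_\gamma$, and suppose $\rho\ge n^{-10}$. There is an even, subadditive function $|\cdot|_*:\Gamma\to[0,\infty)$, vanishing at $0$, such that the following hold with $N(z)=(\sum_{j\in J}\lambda_j|z/j|_*^2)^{1/2}$.*

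i) *The set $W=\{z:|z|_*\le1/10\}$ has $O(1/\rho)$ elements.*

ii) *$\mathbb E\,N(\delta)^2\lesssim1$.*

iii) *Some $y\in\Gamma$ satisfies $y\ge2\theta$ and $|y|_*\lesssim n^{-1/2}$.*

iv) *For $z\in\Gamma$ and integers $k\ge0$, we have $|kz/L|_*\lesssim N(z)\big(n^{-\gamma/2}+k/(L\sqrt n)\big)$.*

*Proof of Lemma 6.* **Choosing a profile.** Call $\nu$ *admissible* if $\nu_j\ge\lambda_j/2$ for all $j\in J\cup(J+1)$. Every $j\in J$ is below $er$, so it satisfies $\lambda_{j+1}\ge\lambda_j/3$. Also $h\in J$.

Let $\tau$ be the change of profile that removes $h+1$ clusters of size $h$ and adds $h$ clusters of size $h+1$. Put $m=\lfloor\lambda_h/\ell^4\rfloor$. By (1),

$$\frac{\Pr(\nu+\tau)}{\Pr(\nu)}=\prod_{i=1}^{h}\frac{\lambda_{h+1}}{\nu_{h+1}+i}\ \prod_{i=0}^{h}\frac{\nu_h-i}{\lambda_h}.$$

Within $\sqrt m$ steps of a typical profile, this ratio is $\exp(O(\ell^2/\sqrt{\lambda_h}))$. So if $\nu$ is typical and $|t|\le\sqrt m$, then $\nu-t\tau$ is admissible and $\Pr(\nu)=O(\Pr(\nu-t\tau))$.

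Let $t+m$ count the heads in $2m$ fair coin tosses. Then $|t|\le\sqrt m$ with probability at least $1/2$. Writing $f(\nu)=\Pr(\mathrm{SSE}=t_0\mid\nu)$, we get

$$\frac\rho2\le\sum_{\nu\text{ typical}}\Pr(\nu)f(\nu)\le O(1)\sum_{\nu\text{ admissible}}\Pr(\nu)\,\mathbb E_tf(\nu+t\tau).$$

Fix an admissible $\nu$ with $\mathbb E_tf(\nu+t\tau)\ge c\rho$, where $c>0$ is a constant.

**Independent operations.** In a layout of profile $\nu$, place the following operations on disjoint clusters: $\lfloor\lambda_j/20\rfloor$ $j$-exchanges for each $j\in J$, $m$ grids in the row state, and $m$ grids in the column state. There is room, because the exchanges use at most $\lambda_j/5$ clusters of size $j$ and the grids use $o(\lambda_h)$ clusters.

Draw a uniform arrangement $\sigma$ and reset each operation by an independent fair coin. The profile becomes $\nu+t\tau$, and given the coins the clustering is uniform with that profile. So $\mathrm{SSE}=t_0$ with probability at least $c\rho$. Given $\sigma$, the SSE is a constant plus $\sum_i\varepsilon_iY_i$, where the $Y_i$ are the increments and the $\varepsilon_i\in\{0,1\}$ are the coins.

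Let $\mu$ be the Haar probability measure on the compact group of homomorphisms $\chi:\Gamma\to\mathbb R/\mathbb Z$, with $\Gamma$ discrete. On $\mathbb R/\mathbb Z$, let $\|\cdot\|$ be the distance to $0$. Fourier inversion gives

$$c\rho\le\int\mathbb E_\sigma\prod_i|\cos\pi\chi(Y_i)|\,d\mu\le\int\mathbb E_\sigma\exp\Big(-\sum_i\|\chi(Y_i)\|^2\Big)\,d\mu.$$

Let $\Omega=\{\chi:\mathbb E_\sigma\sum_i\|\chi(Y_i)\|^2\le\ell^4\}$. Each operation occupies at most $\ell^2$ positions. By lemma 4, the last integrand is negligible outside $\Omega$. Thus $\mu(\Omega)\ge c\rho/2$. Define

$$|z|_*=\Big(\frac1{\mu(\Omega)}\int_\Omega\|\chi(z)\|^2\,d\mu\Big)^{1/2}.$$

This function is even and subadditive, and so is $N$. By the definition of $\Omega$,

$$\sum_i\mathbb E_\sigma|Y_i|_*^2\le\ell^4. \tag{4}$$

**i)** For $z\in W$, the mean of $\cos2\pi\chi(z)$ on $\Omega$ is at least $1-2\pi^2/100>1/2$. The functions $\chi\mapsto e^{2\pi i\chi(z)}$ are orthonormal. Bessel's inequality for the indicator of $\Omega$ gives $|W|\mu(\Omega)^2/4\le\mu(\Omega)$.

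**ii)** The increments of the $j$-exchanges have a common law, so (4) gives $\mathbb E|Y|_*^2\lesssim1/\lambda_j$ for each. Every $Y^p$ in lemma 5 has that law too. Multiplying the identity by $j+1$ and using subadditivity gives $\mathbb E|\delta/j|_*^2\lesssim1/\lambda_j$. Sum over $J$.

**iii)** By (4), the increment $Y$ of a grid has $\mathbb E|Y|_*^2\lesssim1/n$. Condition on its set of $s=h(h+1)$ points, and let $\Sigma$ be the sum of $D$ over the pairs in this set. Then $Y\le\Sigma$, and by (3) the conditional mean of $Y$ is $\Sigma/(s(s-1))$. So $Y\ge\Sigma/(2s^2)$ with conditional probability at least $1/(2s^2)$.

Since $\Pr(\Sigma\ge\theta)\ge1/2$, we get $\Pr(Y\ge\theta/(2s^2))\ge1/(4s^2)$. Some value $y'\ge\theta/(2s^2)$ therefore has $|y'|_*\lesssim n^{-1/2}$. Take $y=4s^2y'$.

**iv)** The integers $L/j$, $j\in J$, have greatest common divisor $1$. So $k/L=c_0+\sum_{j\in J}c_j/j$ with integers $0\le c_j<j$ and $|c_0|\le k/L+|J|$. Now use $|z/j|_*\le N(z)n^{-\gamma/2}$ and $|z|_*\le h|z/h|_*\lesssim N(z)n^{-1/2}$. □

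**Corollary 7.** *Every set of $n$ distinct points has $\rho\lesssim n^{-1/2}$.*

*Proof of Corollary 7.* If $\rho\ge n^{-10}$, apply lemma 6 with $\gamma=1/2$. The set $W$ contains $\gtrsim\sqrt n$ multiples of $y$. □

### 3.1. Datasets of unrestricted dimension

**Theorem 8** (Largest Tie of Sum of Squares Error)**.** *There is $n_0$ such that, for any $n\ge n_0$ distinct points in any Euclidean space, at most $S_n$ clusterings have the same Sum of Squares Error. A tie of size $S_n$ exists if and only if the points form a regular simplex.*

*Proof of Theorem 8.* Rescale so that a most frequent value of $D$ is $2$. Call a pair *exceptional* if $D\ne2$ on it, and let $\eta$ be the fraction of exceptional pairs. If $\eta=0$, then $\mathrm{SSE}=n-K$ and $\rho=p_n$. Suppose for a contradiction that $\eta>0$ and $\rho\ge p_n$. Take $J=J_{0.6}$ and $L=L_{0.6}\ge n^{1-o(1)}$.

**Exceptional pairs are rare.** Two independent uniform pairs have different values of $D$ with probability at least $\eta$. Choose a third pair uniformly among those that share exactly one index with each of them. By symmetry, its difference in $D$ from either of the two has the law of $\delta$. Hence

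$$\Pr(\delta\ne0)\ge\eta/2. \tag{5}$$

By lemma 6 ii), some $z\ne0$ has $N(z)\lesssim\eta^{-1/2}$. If $\eta\ge n^{-0.55}$, part iv) puts $kz/L$ in $W$ for all $0\le k<L$. This contradicts $|W|=O(1/\rho)\lesssim\sqrt n$. Therefore $n^{-2}\le\eta<n^{-0.55}$.

**What exceptional pairs can gain.** Use the base and spare clusters of section 2, and put

$$A(\sigma)=n-t_0+\sum_{C\text{ base}}\big(\mathrm{SSE}(C)-|C|+1\big),\qquad\varepsilon=\Pr(A\notin I).$$

If the profile is typical and no spare cluster contains an exceptional pair, then $\mathrm{SSE}=t_0$ means $K=A$. Since $K$ and $A$ are independent, this case contributes at most $p_n(1-\varepsilon)$ to $\rho$.

For the other case, we sum over all sets $C$ of size $j\le\ell^2$ that contain an exceptional pair, using three facts.

* The expected number of such sets of size $j$ that are clusters is at most $j^2\eta\,\mathbb E\nu_j\lesssim\eta\lambda_j$.
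* Given that $C$ is a cluster, the other $n-j$ points are clustered uniformly. By corollary 7, $\mathrm{SSE}=t_0$ then has probability $\lesssim n^{-1/2}$.
* Given the whole clustering, with typical profile, $C$ is spare with probability $(\nu_j-\beta_j)/\nu_j\lesssim\lambda_j^{-1/2}$, by (2).

The total is $\lesssim\sum_{j\le\ell^2}\eta\sqrt{\lambda_j/n}\lesssim\eta$. Atypical profiles contribute a negligible amount, which is $o(\eta)$. So

$$\rho\le p_n(1-\varepsilon)+\ell^{O(1)}\eta. \tag{6}$$

**What exceptional pairs must lose.** Put $m=\lfloor n^{0.55}\rfloor$. Draw $3m$ distinct indices $u_i,v_i,w_i$ uniformly, and let

$$\Delta=\sum_{i=1}^m\big(D(u_i,w_i)-D(v_i,w_i)\big).$$

By (5) and lemma 4, some term is nonzero with probability at least $1-e^{-m\eta/192}$. Swapping $u_i$ and $v_i$ in the first nonzero term is a measure preserving involution that changes $\Delta$. As $m\eta\le1$, there is an absolute $c>0$ with

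$$\Pr(\Delta\ne0)\ge c\,m\eta. \tag{7}$$

Fix $j\in J$. Place $m$ disjoint $j$-exchanges on base clusters, which is possible because $\beta_j,\beta_{j+1}\ge n^{0.6}/6$. Choose $m$ further positions outside these exchanges. Realize $\Delta$ from $\sigma$ by reading $u_i,v_i$ from the $i$-th exchange and $w_i$ from the $i$-th further position.

Let $\bar\sigma$ be $\sigma$ with every $u_i$ and $v_i$ swapped. Then $A(\sigma)-A(\bar\sigma)$ is the sum of the $m$ increments. For $1\le p\le2j-1$, let $\sigma^p$ be $\sigma$ with every $w_i$ swapped with the $p$-th entry of $P_i\cup Q_i$. Summing lemma 5 over the exchanges gives

$$\frac{\Delta}{j(j+1)}=(2j-2)\big(A(\sigma)-A(\bar\sigma)\big)-\sum_{p=1}^{2j-1}\big(A(\sigma^p)-A(\overline{\sigma^p})\big).$$

Each of the $4j$ arrangements on the right is uniform. With probability at least $1-4j\varepsilon$, all their values of $A$ lie in $I$. In that case $\Delta$ is an integer multiple of $j$ and $|\Delta|\le4j^2(j+1)|I|\lesssim\sqrt n$.

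The law of $\Delta$ does not depend on $j$, so we may take a union bound over $J$. With probability $1-O(\ell^2\varepsilon)$, the number $\Delta$ is a multiple of $L$ of absolute value less than $L$, and hence zero. Comparing with (7) gives $\varepsilon\gtrsim n^{0.55}\eta$.

Thus $p_n\varepsilon\gtrsim n^{0.05}\eta$, which exceeds the last term of (6). So $\rho<p_n$, a contradiction. □

### 3.2. Datasets of given dimension

Let $T(n,d)$ be the size of the largest tie over all sets of $n$ distinct points in $\mathbb R^d$.

**Theorem 9** (Largest Tie in Dimension $d$)**.** *Uniformly for $1\le d\le n$,*

$$T(n,d)=B_n\cdot n^{-\frac12-\frac2d-\Lambda(\ln d/\ln n)+o(1)}.$$

*In particular, $T(n,d)=B_n\cdot n^{-(e+1/2+2/d)+o(1)}$ for fixed $d$.*

The term $2/d$ comes from the following lemma.

**Lemma 10.** *For each $d$ there are $\eta_d,c_d>0$ with the following property. Let $X\subset\mathbb R^d$ have $n>2^d$ points and let $M\ge1$ be an integer. Suppose that, for all but a fraction $\eta_d$ of the quadruples in $X^4$, the product $\langle a-a',b-b'\rangle$ is an integer in $[-M,M]$. Then $M\ge c_dn^{2/d}$.*

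*Proof of Lemma 10.* Take the least $k$ such that some affine subspace of dimension $k$ contains at least $2^{k-d}n$ of the points. Then $1\le k\le d$. Let $X'$ be the set of the $n'$ points in this subspace. Every proper affine subspace of it contains at most half of $X'$.

Draw $a_0,\dots,a_k,a$ and $b_0,\dots,b_k,b$ independently from $X'$. With probability at least $4^{-d}$, both $(a_i)$ and $(b_i)$ are affine bases. Call $(a,b)$ *fine* if every product of one of $a_1-a_0,\dots,a_k-a_0,a-a_0$ with one of $b_1-b_0,\dots,b_k-b_0,b-b_0$ is an integer in $[-M,M]$. This fails with probability at most $(d+1)^216^d\eta_d$. For small $\eta_d$, we can therefore fix affine bases for which at least $0.9n'^2$ pairs are fine.

For $1\le i,j\le k$ put

$$\mathbf G_{ij}=\langle a_i-a_0,b_j-b_0\rangle,\quad\alpha(a)_j=\langle a-a_0,b_j-b_0\rangle,\quad\beta(b)_i=\langle a_i-a_0,b-b_0\rangle.$$

The maps $\alpha$ and $\beta$ are injective on $X'$, and $\langle a-a_0,b-b_0\rangle=\alpha(a)^t\mathbf G^{-1}\beta(b)$. The matrix $\mathbf G$ is integral, with $0<|\det\mathbf G|\le(dM)^d$.

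By Bertrand's postulate there are $d$ primes in $(10dM,\ 2^d\cdot10dM]$. Their product exceeds $|\det\mathbf G|$, so $\mathbf G$ is invertible modulo one of them, say $q$. Let $U$ and $U'$ be the sets of first and second members of fine pairs. On these sets, respectively, $\alpha$ and $\beta$ are integer vectors with entries in $[-M,M]$. So they remain injective modulo $q$.

The matrix with entries $\exp(2\pi i\,\alpha^t\mathbf G^{-1}\beta/q)$, indexed by $\alpha,\beta\in\mathbb F_q^k$ and with the inverse taken modulo $q$, has orthogonal rows. Its operator norm is $q^{k/2}$. The sum of its entries over $\alpha(U)\times\beta(U')$ thus has modulus at most $n'q^{k/2}$.

For a fine pair, $\alpha^t\mathbf G^{-1}\beta$ is congruent to an integer in $[-M,M]$, so the entry has real part at least $\cos(\pi/5)$. The sum therefore has real part at least $(0.9\cos(\pi/5)-0.1)n'^2\ge n'^2/2$. Hence $2^{-d}n\le n'\le2q^{d/2}$, and $q=O(M)$ completes the proof. □

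*Proof of Theorem 9.* By passing to subsequences, and by continuity of $\Lambda$, we may assume that $\ln d/\ln n\to\gamma_0\in[0,1]$ and that $d$ is either fixed or tends to infinity. For the upper bounds we may assume $\rho\ge n^{-10}$. Define

$$Z=2\langle x_u-x_v,\ x_w-x_{w'}\rangle=\big(D(u,w')-D(v,w')\big)-\big(D(u,w)-D(v,w)\big).$$

For a uniform quadruple of distinct indices, lemma 6 ii) gives $\mathbb EN(Z)^2\lesssim1$.

**Upper bound for fixed $d$.** Fix $\gamma>0$ so small that $R=\lfloor Ln^{1/2-\gamma}\rfloor\ge n^2$, where $L=L_\gamma$. This is possible because $e+1/2>2$. Call a value $z$ of $Z$ *good* if $N(z)\le\ell^{c'}$. For a large constant $c'$, Markov's inequality shows that all but a fraction $o(1)$ of the $n^4$ quadruples give good values. By lemma 6 iv), if $z_1,\dots,z_t$ are good and $t\le\ell^2$, then

$$\frac1L\sum_{i=1}^tk_iz_i\in W\qquad\text{for all integers }0\le k_i<R. \tag{8}$$

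Put $M=\min(c_d,1)\,n^{2/d}\le R$. We claim that $|W|\ge RM$. Suppose not.

Let $z_1$ be a good value of largest modulus. It is nonzero by lemma 10. As long as possible, choose a good $z_i$ outside the additive group generated by $z_1,\dots,z_{i-1}$. Let $q_i\in[2,\infty]$ be its order modulo that group. The sums in (8) with $k_i<\min(q_i,R)$ for $i\ge2$ are distinct, as one sees from the last index at which two coefficient lists differ. Hence $\prod_{i=2}^t\min(q_i,R)<M\le R$ whenever $t\le\ell^2$.

It follows that the process stops after $O(\ell)$ steps, and that $q=\prod q_i<M$. The group generated by all good values contains $\mathbb Zz_1$ with index $q$. So every good value has the form $kz_1/q$, with $k$ an integer and $|k|\le q$. After rescaling the points, lemma 10 gives $q\ge M$, a contradiction.

Thus $\rho=O(1/(RM))=n^{-\Lambda(\gamma)-1/2+\gamma-2/d+o(1)}$. Let $\gamma$ decrease to $0$.

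**Upper bound for growing $d$.** If $\gamma_0=1$, use corollary 7. Otherwise fix $\gamma\in(\gamma_0,1)$ and put $L=L_\gamma$. Independent, identically distributed unit vectors $a,a'\in\mathbb R^d$ satisfy

$$\Pr(\langle a,a'\rangle\ne0)\ge\mathbb E\langle a,a'\rangle^2=\mathrm{Tr}\big((\mathbb E\,aa^t)^2\big)\ge1/d.$$

Draw ordered pairs $u\ne v$ and $w\ne w'$ independently. With probability at least $1/4$, both have $D\le\theta$. Conditionally on this, their directions are independent and identically distributed. The pairs overlap with probability at most $4/n$.

So a quadruple of distinct indices has $0<|Z|\le2\theta$ with probability at least $1/(4d)-4/n\ge1/(5d)$. Since $N$ is even, there is $z$ with $0<z\le2\theta\le y$ and $N(z)\lesssim\sqrt d$. As $\sqrt d\,n^{-\gamma/2}$ is polynomially small, parts iii) and iv) of lemma 6 show that $W$ contains

$$kz/L+k'y\qquad(0\le k<L,\quad 0\le k'\le\sqrt n/\ell^{c'})$$

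for a suitable constant $c'$. These numbers are distinct because $0\le kz/L<y$. Hence $\rho\lesssim1/(L\sqrt n)$. Let $\gamma$ decrease to $\gamma_0$.

**Lower bounds.** Suppose that all values of $D$ are integers of size at most $H$. Suppose also that $D$ equals a given integer $D_0$ on all but a fraction $\eta\le n^{-\gamma_0+o(1)}$ of the pairs, which is no restriction when $\gamma_0=0$. Fix $\gamma<\gamma_0$, possibly negative.

The expected number of clusters that have a size $j\le\ell^2$ outside $J_\gamma$ and contain a pair with $D\ne D_0$ is $\lesssim\eta n^\gamma=o(1)$. A cluster $C$ with no such pair has SSE equal to $D_0(|C|-1)/2$. So, with probability $1-o(1)$, $\mathrm{SSE}(\mathcal C)$ is an integer multiple of $1/(2L_\gamma)$.

Transposing two entries of the arrangement changes the SSE by at most $2H$. Exposing the positions one at a time gives martingale differences bounded by $2H$. So the variance given the profile is at most $4nH^2$. By (3) and lemma 1 iii), the conditional means for typical profiles lie in an interval of length $\lesssim H\sqrt n$. By Chebyshev's inequality, $\mathrm{SSE}(\mathcal C)$ lies with probability at least $1/2$ in a fixed set of $\lesssim L_\gamma H\sqrt n$ values. Letting $\gamma$ increase to $\gamma_0$ gives

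$$\rho\ge H^{-1}n^{-1/2-\Lambda(\gamma_0)-o(1)}. \tag{9}$$

For fixed $d$, take $n$ points of $\{1,\dots,\lceil n^{1/d}\rceil\}^d$, so that $H=O(n^{2/d})$. If $d\to\infty$ and $\gamma_0=0$, use the same construction in an arbitrarily large fixed dimension.

If $\gamma_0>0$, put $k=\lceil\log_2n\rceil$ and split the points as equally as possible into $\lfloor d/k\rfloor$ groups. Place each group at distinct vertices of a cube $\{\pm1\}^k$, using mutually orthogonal subspaces for different groups. Then $H\le4k$, and $D=2k$ between groups, so $\eta=O(k/d)$. In each case (9) gives the stated bound. □

## 4. Normalized Cut and Ratio Cut

Let $G$ be a connected graph without loops on $V=\{1,\dots,n\}$, with symmetric weights $w_{uv}\ge0$ and degrees $d_u$. We use the standard definitions

$$\mathrm{RCUT}(\mathcal C)=\sum_{C\in\mathcal C}\frac{\mathrm{cut}(C,V\setminus C)}{|C|},\qquad\mathrm{NCUT}(\mathcal C)=\sum_{C\in\mathcal C}\frac{\mathrm{cut}(C,V\setminus C)}{\mathrm{vol}(C)},$$

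where $\mathrm{vol}(C)=\sum_{u\in C}d_u$.

**Corollary 11** (Largest Tie of Ratio Cut)**.** *For $n\ge n_0$, at most $S_n$ clusterings have the same Ratio Cut. A tie of size $S_n$ exists if and only if $G$ is complete with equal weights. The same holds for the Normalized Cut when $G$ is regular.*

*Proof of Corollary 11.* Let $\mathbf L$ be the unnormalized Laplacian and let the $x_u$ be the rows of $\mathbf L^{1/2}$. They are distinct, since $D(u,v)=d_u+d_v+2w_{uv}$. From $\|\sum_{u\in C}x_u\|^2=\mathrm{cut}(C,V\setminus C)$ we get $\mathrm{SSE}=\mathrm{Tr}(\mathbf L)-\mathrm{RCUT}$.

The points sum to zero. So they form a regular simplex exactly when their Gram matrix $\mathbf L$ is a multiple of $\mathbf I-\mathbf{11}^t/n$. Apply theorem 8. On a regular graph the two functionals are proportional. □

**Theorem 12** (Largest Tie of Normalized Cut)**.** *For every $G$, at most $(1+n^{-1/6+o(1)})S_n$ clusterings have the same Normalized Cut. The complete graph with equal weights has a tie of size $S_n$.*

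*Proof of Theorem 12.* The second statement is contained in corollary 11. For the first, write $\mathrm{NCUT}=K-F$, where a cluster $C$ contributes $\sum_{u,v\in C}w_{uv}/\mathrm{vol}(C)$ to $F$. This contribution lies between $0$ and $\sum_{\{u,v\}\subseteq C}\omega_{uv}$, where $\omega_{uv}=w_{uv}/d_u+w_{uv}/d_v$. The numbers $\omega_{uv}$ are at most $2$, and they sum to $n$ over all pairs.

Fix a typical profile and split $F=F_b+F_s$ into its base and spare parts. A given pair lies in one cluster with probability $\lesssim n^{-1}$, and two different pairs both do so with probability $\lesssim n^{-2}$. By (2), a given pair lies in one spare cluster with probability $\lesssim n^{-3/2}$. Hence

$$\mathbb E(F^2\mid\nu)\lesssim1,\qquad\mathbb E(F_s\mid\nu)\lesssim n^{-1/2}.$$

If the profile is typical and $\mathrm{NCUT}=t$, then one of three events occurs.

* $F>n^{1/3}$. This has probability $\lesssim n^{-2/3}$.
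* $F_s\ge1$ and $t\le K\le t+n^{1/3}$. Conditioning on the profile, this has probability $\lesssim n^{1/3}p_n\,n^{-1/2}$.
* $F_s<1$ and $K=\lceil t+F_b\rceil$. Since $F_b$ depends only on $\sigma$, it is independent of $K$. So this has probability at most $p_n$.

Add these bounds and the negligible probability of an atypical profile, and use $p_n\gtrsim n^{-1/2}$. □

## 5. Discussion

The lattice of clusterings has antichains much larger than its largest level, but for large $n$ none of them is a tie of the Sum of Squares Error or of the Ratio Cut. The proof of theorem 8 uses only the pairwise formula for SSE and the positivity of $D$. The bound therefore holds for every positive symmetric dissimilarity, including those for which monotonicity fails.

Geometry enters in theorem 9. The largest tie is a fraction $n^{-\kappa+o(1)}$ of the lattice, with $\kappa\approx5.22$ on the line, $4.22$ in the plane, $2.66$ in dimension $\sqrt n$, and $1/2$ in dimension $n$.

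These results concern exact equality over the whole lattice, where most clusterings have about $n/\ln n$ clusters. They do not describe near-optimal clusterings with small $K$. We have not computed $n_0$, and we do not know whether theorem 8 holds for all $n$. We also leave open whether the error term in theorem 12 can be removed for irregular graphs.
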